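# Projection and Contraction Methods That Exploit Spectral Gaps in Nonlinear Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**—The conjugate gradient method is fast when the spectrum of the matrix forms a few clusters, even distant ones. We prove that this speed is attainable globally for nonlinear monotone equations, that is, for variational inequalities without constraints. Let $F$ be monotone and continuously differentiable on $\mathbb R^n$. Suppose that at every point the singular values of its Jacobian lie in $m$ known positive intervals with endpoint ratios $\kappa_i$, separated by gaps with ratios $\Delta_i$. Nothing is assumed about the singular vectors. A method of projection and contraction type then halves the distance to the solution with $C^m\prod\kappa_i\prod(1+\log\Delta_i)$ evaluations of $F$, where $C$ is an absolute constant. If $F$ is a gradient, $\kappa_i$ is replaced by $\sqrt{\kappa_i}$. In high dimension these bounds are optimal among deterministic methods up to a factor $C^m$, already for affine maps (for gradients, provided that all $\kappa_i\ge2$). For an arbitrary compact set of positive singular values, the complexity of monotone equations is at most a fixed power of the complexity of affine ones.

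**Keywords**—Monotone equations, Projection and contraction methods, Conjugate gradient methods, Spectral gaps, Global complexity.

## 1. INTRODUCTION

Given a closed convex set $\Omega\subseteq\mathbb R^n$ and a monotone map $F$, the variational inequality problem asks for $x^*\in\Omega$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$. This paper concerns the case $\Omega=\mathbb R^n$, the monotone equation

$$F(x)=0. \tag{1}$$

It includes the minimization of a smooth convex function $f$, where $F=\nabla f$.

Projection and contraction methods [1,2] move against a *profitable direction*, a vector whose inner product with $x-x^*$ is known to be positive. Han [3] combined them with a conjugate gradient recursion, aiming to keep the advantages of both families, and proved convergence without a rate. This raises the question of which advantages of conjugate gradients can survive when $F$ is neither affine nor symmetric.

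One of the main advantages is sensitivity to clusters [4]. If a positive definite matrix has its spectrum in $[1,2]\cup[\kappa,2\kappa]$, conjugate gradients halve the error in $O(\log\kappa)$ steps rather than $O(\sqrt\kappa)$. The proof uses a polynomial in one fixed matrix. For a nonlinear map the Jacobians need not commute, and that proof is unavailable.

Earlier nonlinear results are local or rely on a fixed splitting of the space. Spectral arguments give local rates in [5,6]. Oymak [7] treats Hessians that are close to block diagonal for a fixed pair of subspaces. The closest work is that of Kelner, Marsden, Sharan, Sidford, Valiant and Yuan [8]. They minimize $\sum_if_i(P_ix)$, where the $P_i$ are fixed, unknown, mutually orthogonal projections and the $f_i$ are smooth and strongly convex. They obtain the product of the square roots of the condition numbers of the $f_i$, times logarithms, and a nearly matching lower bound.

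We assume neither a splitting nor a potential. Let

$$E=\bigcup_{i=1}^m[\mu_i,L_i],\qquad 0<\mu_1\le L_1\le\mu_2\le\dots\le L_m, \tag{2}$$

and put $\kappa_i=L_i/\mu_i$, $\Delta_i=\mu_{i+1}/L_i$ and

$$\Lambda_p(E)=\prod_{i=1}^m\kappa_i^{1/p}\ \prod_{i=1}^{m-1}(1+\log\Delta_i),\qquad p=1,2.$$

Our hypothesis is that $F$ is monotone and $C^1$, and that every singular value of every Jacobian $F'(x)$ lies in $E$. We prove three results.

- Given $E$, the distance to the solution can be halved, from any point, with $C^m\Lambda_1(E)$ evaluations of $F$ and $O(m)$ stored vectors. For gradients, $C^m\Lambda_2(E)$ evaluations suffice (Theorem 3.4).
- In high dimension, deterministic methods cannot improve these bounds by more than a factor $C^m$, even for affine $F$. For gradients this statement assumes that all $\kappa_i\ge2$ (Theorem 5.1).
- For every compact $E\subset(0,\infty)$, the nonlinear monotone problem is at most polynomially harder than the affine one (Theorem 5.2).

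The upper bounds involve neither the dimension nor a modulus of continuity of $F'$. With two clusters of bounded ratio, the cost is $O(\log\kappa)$, where $\kappa=L_2/\mu_1$. The optimal costs in terms of $\mu_1$ and $L_2$ alone are of order $\kappa$ for monotone maps and $\sqrt\kappa$ for gradients.

AN ILLUSTRATIVE EXAMPLE. Let $\kappa\ge10$, let $Q_\phi$ be the plane rotation by the angle $\phi$, and set

$$f(x)=\tfrac12\big\langle Q_{\phi(x)}\operatorname{diag}(1,\kappa)Q_{\phi(x)}^Tx,\ x\big\rangle,\qquad \phi(x)=\frac{\log(\eta^2+\|x\|^2)}{20\kappa},\quad\eta>0.$$

Both $\|x\|\|\nabla\phi\|$ and $\|x\|^2\|\nabla^2\phi\|$ are at most $1/(10\kappa)$. Differentiation then shows that $\nabla^2f(x)$ is within $1/2$ of $Q_{\phi(x)}\operatorname{diag}(1,\kappa)Q_{\phi(x)}^T$. Thus the eigenvalues stay within $1/2$ of $1$ and $\kappa$. For small $\eta$, however, the eigenvectors make arbitrarily many turns inside the unit disc, so no fixed splitting exists. Our bound for $F=\nabla f$ is $O(\log\kappa)$, uniformly in $\eta$.

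The methods alternate many short steps with one long step. This pattern is used in [7,8] and, for stiff differential equations, in [9]. The new ingredient is a global consequence of the pointwise gap: a short proximal step reduces the residual by a fixed factor, unless the residual is already as small as if the upper clusters were absent. Its proof uses a rigidity property of near-isometries, in the spirit of John [10].

Section 2 collects definitions and facts about resolvents. Section 3 gives the methods and their complexity. Section 4 proves the property of gaps just described, and Section 5 gives the lower bounds. Throughout, $C$ and $O(\cdot)$ refer to absolute constants, which may change from line to line.

## 2. PRELIMINARIES

**Definitions.** Let $G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable.

(a) $G$ is *$c$-strongly monotone* if $\langle G(x)-G(y),x-y\rangle\ge c\|x-y\|^2$ for all $x,y$. It is *monotone* if this holds with $c=0$.

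(b) $G$ *has the gap* $(a,b)$, where $0<a\le b$, if no Jacobian $G'(x)$ has a singular value in the open interval $(a,b)$.

(c) $\mathcal F_1(E)$ is the class of monotone $C^1$ maps whose Jacobians have all their singular values in $E$. The gradients in this class form $\mathcal F_2(E)$.

Methods have access to $F$ only through its values. We use Hadamard's global inverse function theorem [11] in the following form.

**LEMMA 2.1.** *If $G$ is $C^1$ on $\mathbb R^n$ and all singular values of all its Jacobians are at least $\nu>0$, then $G$ is a diffeomorphism of $\mathbb R^n$ and $\|G(x)-G(y)\|\ge\nu\|x-y\|$.*

Hence every $F\in\mathcal F_1(E)$ has a unique zero $x^*$, and $\|F(x)\|\ge\mu_1\|x-x^*\|$.

For a monotone $C^1$ map $G$ and $t>0$, let $J_tx$ be the unique solution $y$ of $G(y)+t(y-x)=0$. We call $y$ a *$\delta$-proximal point of $x$ with parameter $t$* if

$$\|G(y)+t(y-x)\|\le\delta t\|x-J_tx\|.$$

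**LEMMA 2.2.** *Let $G$ be monotone and $C^1$, and let $G(z)=0$. Then*

$$\|J_tx-z\|^2+\|x-J_tx\|^2\le\|x-z\|^2, \tag{3}$$

$$\|G(J_tx)\|^2+\|G(x)-G(J_tx)\|^2\le\|G(x)\|^2. \tag{4}$$

*Every $\delta$-proximal point $y$ satisfies*

$$\|y-J_tx\|\le\delta\|x-J_tx\|,\qquad \|G(y)\|\le(1+\delta)\|G(J_tx)\|. \tag{5}$$

**PROOF.** Since $G(J_tx)=t(x-J_tx)$, monotonicity for the pairs $(J_tx,z)$ and $(x,J_tx)$ gives (3) and (4). The vector $G(y)+t(y-x)$ is the sum of $G(y)-G(J_tx)$ and $t(y-J_tx)$. These two vectors have a nonnegative inner product, so neither is longer than their sum. This gives (5). ∎

## 3. METHODS AND CONVERGENCE

Fix a monotone $C^1$ map $F$. Let $p=1$, or let $p=2$ if $F$ is known to be a gradient. For $c>0$, let $\mathcal G_c$ consist of the maps

$$G(x)=F(x)+cx-q,\qquad q\in\mathbb R^n.$$

Each is $c$-strongly monotone, has a unique zero $z$, and is evaluated with one call to $F$.

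A *solver of level $B$ and cost $N\ge1$* is a procedure that takes any $c\ge B$, any $G\in\mathcal G_c$ and any $x$. It uses at most $N$ evaluations and returns $y$ with

$$\|G(y)\|\le\tfrac c2\|x-z\|. \tag{6}$$

Since (6) implies $\|y-z\|\le\frac12\|x-z\|$, calling the solver $j$ times in succession replaces the factor $\frac12$ in (6) by $2^{-j}$.

If $G\in\mathcal G_c$ with $c\le B$, then $G+B(\cdot-x)$ belongs to $\mathcal G_{c+B}$ and vanishes at $J_Bx$. Therefore $\lceil\log_2(2/\delta)\rceil$ calls produce a $\delta$-proximal point with parameter $B$.

We shall lower the level from $4L_m$ to $\mu_1/4$, crossing clusters and gaps in turn. Gaps are crossed by the following cycle.

**Algorithm 3.1. One Cycle Across a Gap.**

Step 0. The data are $G\in\mathcal G_c$, a point $x$ and a parameter $\beta\ge c$. Put $H=2^{20}$, $\rho=1-2^{-8}$ and $\delta=2^{-55}$. Let $\bar k$ be the least positive integer with $2\rho^{\bar k-1}\beta\le c$.

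Step 1. Compute a $\delta$-proximal point $u^1$ of $x$ with parameter $\beta$, and set $k=1$.

Step 2. If $k=\bar k$, go to Step 4. Otherwise compute a $\delta$-proximal point $u^{k+1}$ of $u^k$ with parameter $\beta$.

Step 3. If $\|G(u^{k+1})\|\le\rho\|G(u^k)\|$, increase $k$ by one and return to Step 2.

Step 4. Return $u=u^k$ and $x^+=u-G(u)/(4H^2c)$.

**Remarks.** Steps 1–3 search for a point $u$ at which the profitable direction $G(u)$ is short. Step 4 is the contraction step along that direction, and its stepsize does not depend on the upper clusters. The numerical constants are chosen to keep the proofs short.

The cycle rests on the next statement, which is proved in Section 4.

**PROPOSITION 3.1.** *Let $G$ be monotone and $C^1$, with a zero $z$ and a gap $(a,b)$, where $b\ge2^{27}a$. Put $\beta=2^{-10}b$. Then at every $x$, at least one of the following holds:*

$$\|G(x)\|\le2^{19}a\|x-z\|\qquad\text{or}\qquad\|G(J_\beta x)\|\le(1-2^{-7})\|G(x)\|.$$

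We first cross a range of levels without using any gap. The next lemma combines known tools: the hybrid extragradient step [2], its accelerated form [12], and accumulative regularization [13,14]. The last of these is also used in [15] to keep logarithms out of a recursion.

**LEMMA 3.2.** *A solver of level $B$ and cost $N$ yields, for every $0<B'\le B$, a solver of level $B'$ and cost at most $C(B/B')^{1/p}N$.*

**PROOF.** It suffices to treat $G\in\mathcal G_c$ with $B'\le c<B$. We first show that $O((B/c)^{1/p})$ calls divide the distance to $z$ by $8$.

Let $y$ be a $\frac13$-proximal point of $x$ with parameter $B$. By (5), $\|x-J_Bx\|\le\frac32\|y-x\|$, so

$$\|G(y)+B(y-x)\|\le\tfrac B2\|y-x\|. \tag{7}$$

For $p=1$, put $x^+=x-G(y)/B$. Then

$$\begin{aligned}\|x^+-z\|^2&=\|x-z\|^2-\tfrac2B\langle G(y),y-z\rangle+\|x^+-y\|^2-\|x-y\|^2\\&\le\|x-z\|^2-\tfrac{2c}B\|y-z\|^2-\tfrac34\|x-y\|^2\le\Big(1-\frac{3c}{8B}\Big)\|x-z\|^2.\end{aligned}$$

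Thus $O(B/c)$ such steps suffice.

For $p=2$, write $G=\nabla\psi$. Start from $A_0=0$ and $v_0=y_0=x$. At step $k$, let $\lambda>0$ solve $B\lambda^2=A_k+\lambda$, and put $A_{k+1}=A_k+\lambda$. Let $y_{k+1}$ be a $\frac13$-proximal point of $\tilde x=(A_ky_k+\lambda v_k)/A_{k+1}$ with parameter $B$. Set $g=G(y_{k+1})$ and $v_{k+1}=v_k-\lambda g$.

Squaring (7) gives $\langle g,\tilde x-y_{k+1}\rangle\ge\|g\|^2/(2B)$. By convexity,

$$\begin{aligned}A_{k+1}(\psi(y_{k+1})-\psi(z))-A_k(\psi(y_k)-\psi(z))&\le A_{k+1}\langle g,y_{k+1}-\tilde x\rangle+\lambda\langle g,v_k-z\rangle\\&\le\tfrac12\|v_k-z\|^2-\tfrac12\|v_{k+1}-z\|^2.\end{aligned}$$

Also $\sqrt{A_{k+1}}-\sqrt{A_k}\ge1/(2\sqrt B)$. Summation and strong convexity give $\|y_k-z\|\le2\sqrt{B/c}\,\|x-z\|/k$, so $O(\sqrt{B/c})$ steps suffice.

It remains to obtain (6). Put $R=\|x-z\|$, $x_0=x$, $G_0=G$ and $c_j=2^jc$. Let $l$ be the first index with $c_l\ge B$, and write $z_j$ for the zero of $G_j$. For $j<l$, compute $x_{j+1}$ with $\|x_{j+1}-z_j\|\le\|x_j-z_j\|/8$, and define

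$$G_{j+1}=G_j+c_j(\cdot-x_{j+1})\in\mathcal G_{c_{j+1}}.$$

Applying (3) to $G_j$ shows inductively that $\|x_{j+1}-z_{j+1}\|$ and $\|z_{j+1}-z_j\|$ are both at most $8^{-j-1}R$.

Three more calls, started at $x_l$, give $y$ with $\|G_l(y)\|\le c_l8^{-l-1}R$. Hence $\|y-z_l\|\le8^{-l-1}R$, and $\|y-x_{j+1}\|\le2\cdot8^{-j-1}R$ for $j<l$. It follows that

$$\|G(y)\|\le\|G_l(y)\|+\sum_{j<l}c_j\|y-x_{j+1}\|\le2cR\sum_{j\ge0}2^j8^{-j-1}=\tfrac c3R.$$

The number of calls is $O\big(\sum_{j<l}(B/c_j)^{1/p}\big)=O((B/c)^{1/p})$. ∎

Across a gap, the power in Lemma 3.2 becomes a logarithm.

**LEMMA 3.3.** *Suppose that $F$ has the gap $(a,b)$. A solver of level $b$ and cost $N$ yields a solver of level $a$ and cost at most $C(1+\log(b/a))N$.*

**PROOF.** Lemma 3.2 gives a solver of level $2^{-29}b$ and cost $O(N)$. So let $G\in\mathcal G_c$ with $a\le c\le2^{-29}b$. Adding $cI$ moves singular values by at most $c$, and hence $G$ has the gap $(2c,b/2)$. Put $\beta=2^{-11}b$. By Proposition 3.1, every point $v$ satisfies

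$$\|G(v)\|\le Hc\|v-z\|\qquad\text{or}\qquad\|G(J_\beta v)\|\le(1-2^{-7})\|G(v)\|. \tag{8}$$

Run Algorithm 3.1 from $u^0=x$, and put $R=\|x-z\|$. Each proximal point costs $O(N)$, so the cycle costs $O((1+\log(b/a))N)$.

By (3) and (5), $\|G(u^1)\|\le2\beta R$. If $k$ is the final index, Step 3 therefore gives

$$\|G(u^j)\|\le2\rho^{j-1}\beta R\qquad(1\le j\le k). \tag{9}$$

Again by (3) and (5),

$$\|u^{j+1}-z\|\le\|u^j-z\|+\delta\|u^j-J_\beta u^j\|.$$

The last norm is at most $R$ for $j=0$. For $1\le j\le k$ it is at most $2\rho^{j-1}R$, by (4) and (9). Summing, we obtain

$$\|u-z\|^2\le(1+2^{10}\delta)^2R^2\le\Big(1+\frac1{8H^2}\Big)R^2. \tag{10}$$

If $k=\bar k$, then (9) gives $\|G(u)\|\le cR$. Otherwise the test in Step 3 has failed. Since $(1+\delta)(1-2^{-7})\le\rho$, inequality (5) then excludes the second alternative of (8) at $u$, so the first holds. In both cases,

$$\|G(u)\|\le2HcR. \tag{11}$$

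Strong monotonicity, (10) and (11) now yield

$$\|x^+-z\|^2\le\Big(1-\frac1{2H^2}\Big)\|u-z\|^2+\frac{R^2}{4H^2}\le\Big(1-\frac1{8H^2}\Big)R^2.$$

An absolute number of cycles therefore reduces the distance to $R/(4H)$. By (11), the point $u$ of one further cycle satisfies (6). ∎

**Algorithm 3.2. The Complete Method.**

Step 0. At level $4L_m$, use the solver $y=x-G(x)/c$.

Step 1. Descend through the levels $\mu_m,L_{m-1},\mu_{m-1},\dots,L_1,\mu_1,\mu_1/4$. Use Lemma 3.3 to pass from $\mu_{i+1}$ to $L_i$, and Lemma 3.2 for the other passages.

Step 2. For $k=0,1,\dots$, obtain $x^{k+1}$ by applying the last solver to $F+\frac{\mu_1}4(\cdot-x^k)$, starting at $x^k$.

**THEOREM 3.4.** *Let $E$ be as in (2), let $p\in\{1,2\}$, and let $F\in\mathcal F_p(E)$. For every $x^0$ and every $k\ge1$, Algorithm 3.2 satisfies*

$$\|x^k-x^*\|\le\frac{\|F(x^k)\|}{\mu_1}\le2^{-k}\|x^0-x^*\|.$$

*Each iteration uses at most $C^m\Lambda_p(E)$ evaluations of $F$, and the method stores $O(m)$ vectors.*

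**PROOF.** The map $F$ is $L_m$-Lipschitz. For $c\ge4L_m$, Step 0 gives $G(y)=F(y)-F(x)$. Hence

$$\|G(y)\|\le\tfrac14\|G(x)\|\le\tfrac5{16}c\|x-z\|,$$

so Step 0 is a solver of cost $1$. Multiplying the factors in Lemmas 3.2 and 3.3 gives the stated cost. There are $O(m)$ nested procedures, and each holds a bounded number of vectors.

In Step 2, put $c=\mu_1/4$ and $R=\|x^k-x^*\|$, and let $z$ be the zero of $G=F+c(\cdot-x^k)$. By (3), $\|x^k-z\|\le R$. By (6), $\|G(x^{k+1})\|\le cR/2$ and $\|x^{k+1}-x^k\|\le3R/2$. Thus

$$\|F(x^{k+1})\|\le2cR=\mu_1R/2.$$

Lemma 2.1 completes the proof. ∎

## 4. A PROFITABLE DIRECTION FROM A SPECTRAL GAP

This section proves Proposition 3.1. We pass from one matrix to three points, and then to the path $t\mapsto J_tx$.

**LEMMA 4.1.** *Let $0<\theta<1$. Let $A$ be a real matrix with $\langle Au,u\rangle\ge0$ for all $u$ and with no singular value in $(\theta,1/\theta)$. Then $S=(I-A)(I+A)^{-1}$ satisfies $\|S\|\le1$ and lies within $10\theta$ of a symmetric orthogonal matrix.*

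**PROOF.** The inequality $\|(I-A)u\|\le\|(I+A)u\|$ gives $\|S\|\le1$. Put $T=(I+A)^{-1}=(I+S)/2$. Both $T$ and $I-T=AT=TA$ have norm at most $1$.

Let $P$ be the orthogonal projection onto the span of the right singular vectors of $A$ with singular values at most $\theta$. Then $\|AP\|\le\theta$, and $\|(I-P)w\|\le\theta\|Aw\|$ for all $w$. Consequently,

$$\|(I-T)P\|\le\theta,\qquad\|(I-P)T\|\le\theta.$$

Take unit vectors $u\in\operatorname{ran}P$ and $v\in\ker P$. Since $u+v$ and $u-v$ are orthogonal,

$$1\ge\tfrac12\langle S(u+v),u-v\rangle=\langle T(u+v),u-v\rangle\ge1-\sqrt2\,\theta+\langle Tv,u\rangle-\theta.$$

Hence $\|PT(I-P)\|\le3\theta$. The identity

$$T-P=(T-I)P+(I-P)T(I-P)+PT(I-P)$$

gives $\|T-P\|\le5\theta$, that is, $\|S-(2P-I)\|\le10\theta$. ∎

The next lemma is the central estimate. It says that, across a gap, increments of $G$ are nearly orthogonal to increments of $x$, even when the two are taken towards different points.

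**LEMMA 4.2.** *Let $G$ be monotone and $C^1$, with a gap $(a,b)$, where $b\ge400a$. For any $x_0,x_1,x_2$, put $\xi_j=x_j-x_0$ and $\gamma_j=G(x_j)-G(x_0)$. Then*

$$|\langle\gamma_1,\xi_2\rangle|\le45\sum_{j=1}^2\Big(a\|\xi_j\|^2+\frac{\|\gamma_j\|^2}b\Big). \tag{12}$$

**PROOF.** After translations we may assume that $x_0=0$ and $G(x_0)=0$. Put $\theta=\sqrt{a/b}$ and $c=\sqrt{ab}$, so that $c\theta=a$. By Lemma 2.1, the formulas

$$w=x+G(x)/c,\qquad s(w)=x-G(x)/c$$

define a $C^1$ map $s$ on all of $\mathbb R^n$. Lemma 4.1, applied to $A=G'(x)/c$, shows that the singular values of $s'(w)$ lie in $[1-10\theta,1]$, and that $\|s'(w)-s'(w)^T\|\le20\theta$. Applying Lemma 2.1 to $s$, we get

$$0\le\|v-u\|^2-\|s(v)-s(u)\|^2\le20\theta\|v-u\|^2\qquad\text{for all }u,v. \tag{13}$$

Let $w_j=\xi_j+\gamma_j/c$ and $W=\|w_1\|^2+\|w_2\|^2$.

We first bound the symmetric part. If $u,v$ correspond to points $x,y$, the middle expression in (13) equals $\frac4c\langle G(y)-G(x),y-x\rangle$. Hence

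$$0\le\langle\gamma_1,\xi_1\rangle+\langle\gamma_2,\xi_2\rangle\le5aW,\qquad0\le\langle\gamma_1-\gamma_2,\xi_1-\xi_2\rangle\le10aW.$$

Subtracting gives

$$|\langle\gamma_1,\xi_2\rangle+\langle\gamma_2,\xi_1\rangle|\le10aW. \tag{14}$$

For the antisymmetric part, consider the line integral and its trapezoidal approximation,

$$\ell(u,v)=\int_0^1\langle s(u+t(v-u)),v-u\rangle\,dt,\qquad\tau(u,v)=\tfrac12\langle s(u)+s(v),v-u\rangle.$$

Green's formula on a triangle gives

$$|\ell(u,y)+\ell(y,v)+\ell(v,u)|\le10\theta\|u-y\|\|v-y\|. \tag{15}$$

Put $d=v-u$ and $e=s(v)-s(u)$, and choose $y=u+(d-e)/2$. An auxiliary point of this kind underlies the interpolation inequality for smooth nonconvex functions in [16]. Since $s$ is $1$-Lipschitz, (13) yields

$$\begin{aligned}\ell(u,y)+\ell(y,v)&\ge\langle s(u),y-u\rangle-\tfrac12\|y-u\|^2+\langle s(v),v-y\rangle-\tfrac12\|v-y\|^2\\&=\tau(u,v)-\tfrac14(\|d\|^2-\|e\|^2)\ \ge\ \tau(u,v)-5\theta\|d\|^2.\end{aligned}$$

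Moreover, $\|u-y\|\|v-y\|\le\frac14(\|d\|^2+\|e\|^2)\le\frac12\|d\|^2$. Thus (15) gives $\ell(u,v)\ge\tau(u,v)-10\theta\|d\|^2$. Both $\ell$ and $\tau$ change sign when $u$ and $v$ are interchanged, so

$$|\ell(u,v)-\tau(u,v)|\le10\theta\|v-u\|^2. \tag{16}$$

Direct expansion shows that

$$\tau(0,w_1)+\tau(w_1,w_2)+\tau(w_2,0)=\frac{\langle\gamma_2,\xi_1\rangle-\langle\gamma_1,\xi_2\rangle}c.$$

By (15) and (16), the left side has absolute value at most $5\theta W+30\theta W$. Together with (14), this gives $2|\langle\gamma_1,\xi_2\rangle|\le45aW$. Finally, $a\|w_j\|^2\le2(a\|\xi_j\|^2+\|\gamma_j\|^2/b)$, and (12) follows. ∎

**PROOF OF PROPOSITION 3.1.** Write

$$g=G(x),\qquad g_t=G(J_tx)=t(x-J_tx),\qquad D(t)=\|g-g_t\|.$$

If $D(\beta)>\|g\|/8$, then (4) gives the second alternative. Assume therefore that $D(\beta)\le\|g\|/8$. We show that $D(t)$ remains small until $t$ is of order $a$.

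For $t\le\beta$, apply Lemma 4.2 with $x_0=J_tx$, $x_1=J_{t/2}x$ and $x_2=x$. Then

$$\gamma_1=g_{t/2}-g_t,\qquad\gamma_2=g-g_t,\qquad\xi_1=\frac{g_t-2g_{t/2}}t,\qquad\xi_2=\frac{g_t}t.$$

In particular, $\xi_1+\xi_2=-2\gamma_1/t$. By (4), $\|\xi_1\|\le3\|g\|/t$ and $\|\xi_2\|\le\|g\|/t$. Since $\langle\gamma_1,\xi_1\rangle\ge0$, we obtain

$$\frac2t\|\gamma_1\|^2\le-\langle\gamma_1,\xi_2\rangle\le45\Big(\frac{10a}{t^2}\|g\|^2+\frac{\|\gamma_1\|^2+D(t)^2}b\Big).$$

As $t/b\le2^{-10}$, this implies $\|\gamma_1\|^2\le256(a/t)\|g\|^2+25(t/b)D(t)^2$. Therefore

$$D(t/2)\le\big(1+5\sqrt{t/b}\big)D(t)+16\sqrt{a/t}\,\|g\|. \tag{17}$$

Put $t_j=2^{-j}\beta$. Because $\beta\ge2^{17}a$, there is an index $l\ge0$ with $2^{17}a\le t_l<2^{18}a$. Geometric summation gives

$$\prod_{j\ge0}\big(1+5\sqrt{t_j/b}\big)<2,\qquad\sum_{j<l}\sqrt{a/t_j}\le(1+\sqrt2)\sqrt{a/t_l}.$$

Iterating (17), we find

$$D(t_l)\le2D(\beta)+78\sqrt{a/t_l}\,\|g\|\le\tfrac12\|g\|.$$

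By (3), it follows that $\|g\|\le2\|g_{t_l}\|\le2t_l\|x-z\|\le2^{19}a\|x-z\|$. This is the first alternative. ∎

Continuity of the Jacobian is essential in Lemma 4.2. On the real line, a piecewise affine function with slopes $a$ and $b$ can approximate $\sqrt{ab}\,x$ uniformly. Such a function violates (12) when $b/a$ is large.

## 5. LOWER BOUNDS

We combine potential theory [4,17] with the resisting oracle for linear equations [18]; see [19] for a recent use of Green's functions for monotone problems. The case $p=2$ of the next theorem is essentially the lower bound of [8]. We give one proof for both cases.

**THEOREM 5.1.** *Let $E$ be as in (2). Let $p=1$, or let $p=2$ and all $\kappa_i\ge2$. There is an absolute constant $C_1\ge1$ with the following property. For each $k$ there is a dimension in which every deterministic method that starts at $x^0=0$ and makes at most $k$ evaluations returns, for some affine $F\in\mathcal F_p(E)$ with $\|x^*\|=1$, a point $y$ satisfying*

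$$\|y-x^*\|\ge\exp\big(-(2k+1)C_1^m/\Lambda_p(E)\big).$$

**PROOF.** We first choose a spectrum $K=\bigcup K_j\subset\mathbb C$.

- If $\kappa_j\ge2$, put $\lambda_j=\frac34L_j$. Take $K_j=[\mu_j,\lambda_j]$ for $p=2$, and $K_j=\pm\mathrm i[\mu_j,\lambda_j]$ for $p=1$.
- If $\kappa_j<2$, so that $p=1$, put $\lambda_j=\mu_j$. Take $K_j=\{\zeta:|\zeta|=\mu_j,\ \operatorname{Re}\zeta\ge0\}$.

Let $h$ and $h_j$ be the Green's functions with pole at infinity of $K$ and $K_j$, extended by zero. They are continuous and subharmonic in $\mathbb C$. Since $K_j$ lies in the disc of radius $\lambda_j$, we have $h_j(\zeta)\ge\log(|\zeta|/\lambda_j)$. We also have

$$\max_{|\zeta|=\mu_j}h_j(\zeta)\le C\kappa_j^{-1/p}. \tag{18}$$

For a semicircle, (18) follows by scaling. For a real segment, it follows from the formula

$$\cosh h_j(\zeta)=\frac{|\zeta-\mu_j|+|\zeta-\lambda_j|}{\lambda_j-\mu_j},$$

whose right side is at most $1+12\mu_j/\lambda_j$ when $|\zeta|=\mu_j$. For the imaginary pair, $2h_j(\zeta)$ is the Green's function of $[\mu_j^2,\lambda_j^2]$ at $-\zeta^2$, and the same formula applies.

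Let $\bar h(r)=\max_{|\zeta|=r}h(\zeta)$, which is nondecreasing in $r$. If $\lambda_j<\mu_{j+1}$, the maximum principle on $\{|\zeta|<\mu_{j+1}\}\setminus K_j$ gives

$$h\le\frac{\bar h(\mu_{j+1})}{\log(\mu_{j+1}/\lambda_j)}\,h_j$$

on that set. Combining this with (18), we obtain

$$\bar h(\mu_j)\le\frac{C\kappa_j^{-1/p}}{1+\log\Delta_j}\,\bar h(\mu_{j+1})\qquad(j<m).$$

In the remaining case, where $\kappa_j<2$ and $\Delta_j<2$, the same inequality follows from the monotonicity of $\bar h$. Finally $h\le h_m$, so $\bar h(\mu_m)\le C\kappa_m^{-1/p}$. Hence

$$h(0)\le C_1^m/\Lambda_p(E). \tag{19}$$

Let $\omega$ be harmonic measure at $0$ for the unbounded component of the complement of $K$. It has no atoms and is invariant under conjugation. Let $\pi$ be a polynomial of degree at most $d=2k+1$ with $\pi(0)=1$. The function $\log|\pi|-dh$ is subharmonic on that component, including at infinity. With Jensen's inequality, this gives

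$$\int|\pi|^2\,d\omega\ge e^{-2dh(0)}. \tag{20}$$

By Carathéodory's theorem, some finitely supported probability measure on $K$ has the same moments $\int\zeta^j\bar\zeta^{\,l}$, $0\le j,l\le d$, as $\omega$. We may take it invariant under conjugation. Using blocks of size one and two, we obtain a real normal matrix $M$ with spectrum in $K$, and a unit vector $v$, such that

$$\|\pi(M)v\|^2=\int|\pi|^2\,d\omega$$

for all real polynomials $\pi$ of degree at most $d$.

The matrix $M$ is monotone and has its singular values in $E$. It is symmetric if $p=2$. The vectors $v,Mv,\dots,M^dv$ are independent because $\omega$ has no atoms. Choose an orthonormal basis $e_1,e_2,\dots$ with

$$\operatorname{span}(e_1,\dots,e_j)=\operatorname{span}(Mv,\dots,M^jv)\qquad(j\le d).$$

We take $F(x)=UM(U^Tx-v)$ and construct the orthogonal matrix $U$, with $u_j=Ue_j$, while the method runs. At the $j$th query, choose $u_{2j-1}$ so that the query lies in $\operatorname{span}(u_1,\dots,u_{2j-1})$, and then choose $u_{2j}$. The answer depends only on $u_1,\dots,u_{2j}$, so later choices are consistent with it. At the end, choose $u_d$ so that the output $y$ lies in $\operatorname{span}(u_1,\dots,u_d)$, and complete $U$.

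Then $x^*=Uv$, and $\|y-x^*\|=\|\pi(M)v\|$ for some real $\pi$ of degree at most $d$ with $\pi(0)=1$. Inequalities (19) and (20) finish the proof. ∎

For fixed $m$ and small $\varepsilon$, Theorems 3.4 and 5.1 show that the complexity of reaching relative error $\varepsilon$ has the exact order $\Lambda_p(E)\log(1/\varepsilon)$, under the hypotheses of Theorem 5.1. This order is the same for nonlinear and for affine maps.

A comparison is also possible when the number of clusters is unrestricted. For a nonempty compact set $E\subset(0,\infty)$, let $\mathcal N(E)$ be the least number of evaluations with which deterministic methods can halve the distance to the solution, in every dimension and for every $F\in\mathcal F_1(E)$. Define $\mathcal N_{\rm aff}(E)$ in the same way for the affine members of the class.

**THEOREM 5.2.** *There is an absolute constant $C$ such that every nonempty compact $E\subset(0,\infty)$ satisfies*

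$$\mathcal N_{\rm aff}(E)\le\mathcal N(E)\le C\,\mathcal N_{\rm aff}(E)^C.$$

**PROOF.** The first inequality is immediate, and $\mathcal N_{\rm aff}(E)\ge1$. Define $D$ by $1+\log D=2C_1$. Put $r_1=\min E$ and $r_{j+1}=\min(E\cap[Dr_j,\infty))$, stopping at $r_m$ when this intersection is empty. Let

$$Q=\prod_{j<m}\frac{1+\log(r_{j+1}/r_j)}{C_1}\ \ge\ 2^{m-1}.$$

Theorem 5.1, applied to the subset $\{r_1,\dots,r_m\}$ of $E$, gives $Q\le5C_1\mathcal N_{\rm aff}(E)$.

On the other hand, $E\subseteq\bigcup_j[r_j,Dr_j]$. Theorem 3.4 therefore gives $\mathcal N(E)\le C_2^mQ$ for an absolute constant $C_2\ge1$. Since $C_2^{m-1}\le Q^{\log_2C_2}$, the result follows. ∎

## 6. CONCLUSIONS

For continuously differentiable monotone equations, known gaps in the singular values of the Jacobian can be exploited from any starting point. With a fixed number of clusters, nonlinearity changes the worst-case number of evaluations by only a constant factor. The same holds for gradients when each cluster has ratio at least two.

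The results are complexity statements. Our absolute constants are very large, and the methods, unlike conjugate gradients, must be given the clusters. We do not know whether the factor $C^m$ can be removed.

Constraints are not covered, because they can destroy a gap. Any symmetric $M$ with spectrum in $[\mu,L]$ is the upper left block of

$$\begin{pmatrix}M&W\\W&(\mu+L)I-M\end{pmatrix},\qquad W=\big((M-\mu I)(LI-M)\big)^{1/2},$$

whose only eigenvalues are $\mu$ and $L$. Thus even restriction to a subspace can fill the whole interval. When $\Omega$ is an affine subspace, Theorem 3.4 applies if the compressed Jacobians satisfy its hypothesis.
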